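# Distributed Load Balancing with Workload-Dependent Service Rates Beyond the Fluid Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large service systems route jobs from many frontends to backends whose speed is a concave function of their workload. Zhang et al. (2024) proposed the distributed Greatest Marginal Service Rate (GMSR) policy and proved that its fluid limit converges to the optimal total workload $\mathsf{OPT}$. We analyze the stochastic system itself, on a fixed graph with feasible load, when it holds on the order of $c$ jobs.

Suppose that service rates are smooth with bounded, negative second derivatives, and that arrivals and departures have bounded conditional fourth moments. From a $\delta$-suboptimal state, the mean scaled workload is then within $\epsilon+O(1/c)$ of $\mathsf{OPT}$ at all times after $O(1+\delta+\log(1/\epsilon))$. Suppose also that the noise is conditionally uncorrelated, with positive arrival variances and regular departure variances. The long-run average number of jobs is then $c\,\mathsf{OPT}+\Gamma+o(1)$ for an explicit constant $\Gamma$, and we determine exactly when the gap to the best centralized policy vanishes. Under a nondegeneracy condition, which holds for almost all feasible arrival rates, the gap is $O(1/c)$ jobs, or $O(1/c^2)$ in relative terms. This order cannot be improved in general. When the condition fails, the gap stays bounded away from zero.

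## 1 Introduction

Inference platforms spread requests over data centers whose throughput rises, with diminishing returns, as more requests are processed together. Routing is usually left to frontends that act independently. An operator who gives up central control needs to know how much latency this costs.

Zhang, Balseiro, Kleinberg, Mirrokni, Sivan, and Wydrowski (2024) model this problem by a bipartite graph in which backend $b$ serves jobs at a concave rate $\mu_b$. Their GMSR policy sends each job to a compatible backend with the largest derivative $\mu_b'$. They shrink jobs and time steps by a factor $c$ and obtain a fluid model on finite horizons as $c\to\infty$. Their main theorems show that every fluid trajectory converges to the optimal workloads. The suboptimality falls from $\delta$ to $\epsilon$ in time $O(\delta+\log(1/\epsilon))$, with constants that may depend on the initial state.

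They leave the analysis at finite $c$ open, and two questions remain. First, the objective is a long-run average, which a finite-horizon limit does not control. Second, fluid optimality cannot distinguish policies that differ by $o(c)$ jobs. A central controller might exploit random fluctuations in ways that the fluid model does not see.

### 1.1 Contributions

We answer both questions for the unmodified policy, with arbitrary tie-breaking. The instance is fixed and feasible, and $c$ is large. Our constants depend on the instance but not on the initial state.

**Main results.**

- *Stability of the stochastic system.* Under the service-rate assumptions of Zhang et al. and a conditional fourth-moment bound, GMSR is asymptotically optimal for the long-run average objective. With smooth, negatively curved service rates (Assumption 2), the fluid convergence rate holds in the stochastic system, up to an $O(1/c)$ error in the mean scaled workload (Theorem 1).
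- *The exact cost of randomness.* Under an additional assumption on variances (Assumption 3), GMSR holds $c\,\mathsf{OPT}+\Gamma+o(1)$ jobs on average. The constant $\Gamma$ has a closed form on every graph (Theorem 2).
- *Comparison with centralized control.* Under the same assumptions, the gap to the best centralized policy tends to zero if and only if the instance is nondegenerate. In that case it is $O(1/c)$ jobs, and this order is attained (Theorem 3). Almost all feasible arrival rates are nondegenerate (Lemma 1).

**Main challenges and our techniques.** The Lyapunov function of Zhang et al. depends on the routing decision and is discontinuous in the state, which makes it hard to use with noise. We use the distance between each service curve and its tangent at the optimum. This function is differentiable, and its drift follows from two optimality inequalities.

The constant $\Gamma$ requires finer information. Workloads fluctuate by order $\sqrt c$ jobs, but we show that they stay within order one job of a polyhedral cone. A quadratic test function then gives $\Gamma$. To bound all centralized policies from below, we construct an approximate solution of the average-cost optimality inequality with error $O(1/c)$ in every state. In degenerate instances, we improve on GMSR by making one frontend slightly reluctant to use one edge.

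### 1.2 Organization of the Paper

Section 2 discusses earlier work. Sections 3 and 4 set up the model and the policy. Section 5 treats stability, Section 6 treats the optimality gap, and Section 7 lists open questions. The proofs are in the appendix.

## 2 Literature Review

**Workload-dependent service rates.** The model, the policy, and the notion of a tier are due to Zhang et al. (2024). Balseiro et al. (2025) add network latencies and prove local stability of a gradient-based policy. Balseiro et al. (2026) obtain global guarantees with latencies, using a Lyapunov function of both workloads and routing decisions. These stability analyses concern deterministic fluid models. We do not consider latencies. We know of no earlier steady-state guarantee for GMSR in the stochastic model.

**Load balancing.** Alanyali and Hajek (1997) prove fluid-scale optimality of least-load routing on a fixed bipartite graph. Horváth et al. (2019), Weng et al. (2020), and Goldsztajn et al. (2021) study heterogeneous systems as the number of servers or server pools grows. The last of these routes by largest marginal utility. The optimality results in this line of work concern the leading-order cost.

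**Drift methods and refined approximations.** We follow the drift method of Eryilmaz and Srikant (2012). Collapse onto a cone, followed by a quadratic test function, is the approach of Maguluri and Srikant (2016) and Hurtado-Lange and Maguluri (2019). The closest analogue of Theorem 2 is due to Varma and Maguluri (2021). For MaxWeight with constant service rates in heavy traffic, they express a weighted mean queue length as a sum over resource-pooled components and observe that redundant edges do not affect it. Our pools are their components, applied to the optimal flows.

Corrections of order $1/c$ to deterministic limits appear in refined mean field theory (Gast and Van Houdt 2017, Allmeier and Gast 2022), which requires a smooth, possibly averaged, drift. Our lower bound uses Taylor expansion of a value function, in the spirit of Braverman et al. (2018). Protecting a flexible edge by a threshold is a classical idea; see Bell and Williams (2001).

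## 3 Problem Formulation

Let $(\mathcal F,\mathcal B,\mathcal E)$ be a finite bipartite graph in which each frontend $f$ has a nonempty set $\mathcal B(f)$ of neighbors. Isolated backends are allowed. In the system with scale $c$, a period has physical length $1/c$. The numbers of jobs at the frontends and backends evolve as
$$G_f(i+1)=G_f(i)+W_f(i)-\sum_bA_{fb}(i),\qquad N_b(i+1)=N_b(i)+\sum_fA_{fb}(i)-D_b(i).$$
The initial state is deterministic, with $G(0)=0$. Write $Y=N/c$, and let $\mathbb E_i$ denote expectation given the history at the start of period $i$. The conditional law of the nonnegative arrivals $W(i)$ and departures $D(i)$ is determined by $c$, $i$, and $N(i)$. It satisfies
$$\mathbb E_iW_f(i)=\lambda_f>0,\qquad \mathbb E_iD_b(i)=\mu_b(Y_b(i)),\qquad D_b(i)\le N_b(i).$$

A policy $\pi$ chooses the numbers $A_{fb}(i)\ge0$ of jobs sent along the edges, keeping $G\ge0$. It may use all model parameters, the entire history, and the current arrivals. It may also hold jobs at the frontends. Its cost, and the optimal cost, are
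$$J_c(\pi)=\limsup_{k\to\infty}\frac1k\sum_{i<k}\mathbb E\Big[\sum_fG_f(i)+\sum_bN_b(i)\Big],\qquad J_c^*=\inf_\pi J_c(\pi).$$
These costs count unscaled jobs. By Little's law, they measure mean latency.

A *routing matrix* is a matrix $x\ge0$ supported on $\mathcal E$ with $\sum_bx_{fb}=1$ for all $f$. The fluid problem, over workloads $y\ge 0$ and routing matrices $x$, is
$$\mathsf{OPT}=\min\Big\{\sum_by_b:\ \sum_f\lambda_fx_{fb}=\mu_b(y_b)\text{ for all }b\Big\}.\tag{1}$$

**Assumption 1.** Each $\mu_b$ is bounded, differentiable, strictly increasing, and strictly concave on $[0,\infty)$, and $\mu_b(0)=0$. Problem (1) is feasible. The moments $\mathbb E_iW_f(i)^4$ and $\mathbb E_iD_b(i)^4$ are bounded by a constant independent of $c$, $i$, and the state.

These are the assumptions of Zhang et al., except that the moment bound is conditional and holds for all time. By their Lemmas 2 and 3, problem (1) has a unique optimal workload vector $N^*$, and optimal routing matrices use only *tight* edges. Here, with $m_b=\mu_b'(N_b^*)>0$, an edge $(f,b)$ is tight if $m_b=\max_{b'\in\mathcal B(f)}m_{b'}$.

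The finer results involve curvatures and variances, so they need more regularity.

**Assumption 2.** Each $\mu_b$ is $C^4$ on $[0,\infty)$, and $\mu_b''$ is bounded and strictly negative. We write $a_b=-\mu_b''(N_b^*)$.

**Assumption 3.** Given the history, the variables $W_f(i)$ and $D_b(i)$ are pairwise uncorrelated, and $W_f(i)$ has variance $\sigma_f^2>0$. There are constants $\sigma_b^2\ge0$ and $\beta_b$ such that, uniformly in $c$, $i$, and the state,
$$\operatorname{Var}_iD_b(i)=\sigma_b^2+\beta_b(Y_b-N_b^*)+O\big((Y_b-N_b^*)^2+1/c\big).$$

For example, Assumptions 2 and 3 hold for $\mu_b(y)=y/(y+\alpha_b)$ with independent Poisson arrivals and $\operatorname{Binomial}(N_b,1/(N_b+c\alpha_b))$ departures. This is the scaled form of the family simulated by Zhang et al.

Throughout, $C$ and $\kappa$ are positive constants that may change from line to line. Unless stated otherwise, these constants, the $O(\cdot)$ terms, and the threshold for "large $c$" depend only on the instance, including the constants in the assumptions in force. The norm $\|\cdot\|$ is Euclidean.

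## 4 The GMSR Policy, Tiers, and Pools

GMSR immediately sends every job arriving at $f$ in period $i$ to a maximizer of $\mu_b'(Y_b(i))$ over $\mathcal B(f)$. Ties may be broken in any way.

We also need a family of perturbations. Under Assumption 2, extend $\mu_b''$ to a negative $C^2$ function on $\mathbb R$ that is constant on $(-\infty,-1]$, and extend $\mu_b$ by integration. A *shift* is a vector $e$ with $|e_b|\le c^{-1/2}$ for all $b$. The policy $\pi_e$ acts like GMSR but maximizes $\mu_b'(Y_b-e_b)$. Thus $\pi_0$ is GMSR.

By averaging optimal routing matrices, fix an optimal $x^*$ whose support contains the support of every other one.

**Definition 1 (Tiers and pools).** A *tier* is a connected component of the graph on $\mathcal F\cup\mathcal B$ formed by the tight edges. A *pool* is a connected component of the graph on $\mathcal F\cup\mathcal B$ formed by the support of $x^*$. The instance is *nondegenerate* if every tier is a single pool.

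Each tier is a union of pools, and its backends share one value of $m_b$. Degeneracy means that some tight edge joins two pools. For example, take two identical backends and two frontends with equal arrival rates, where one frontend reaches both backends and the other reaches only one.

**Lemma 1.** *Under Assumption 1:*

*(a) The pools can be numbered so that every edge between different pools has its frontend in the lower-numbered pool.*

*(b) For a fixed graph and fixed service rates, the feasible vectors $\lambda$ that give a degenerate instance form a Lebesgue null set.*

Under Assumptions 1–3, for a tier or pool $T$, let $m_T$ be the common value of $m_b$ and set
$$H_T=\sum_{b\in T}\frac1{a_b},\qquad \sigma_T^2=\sum_{f\in T}\sigma_f^2+\sum_{b\in T}\sigma_b^2,\qquad \gamma_T=\frac{\sigma_T^2}{4m_T^2H_T}.$$
The two constants in our results are
$$\Gamma=\sum_{\text{pools }T}\gamma_T,\qquad \underline\Gamma=\sum_{\text{tiers }T}\gamma_T.$$

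## 5 Stability and Convergence Rate Analyses

Our first theorem carries the stability and convergence-rate theorems of Zhang et al. over to the stochastic system.

**Theorem 1 (Stability and convergence rate).** *Suppose Assumption 1 holds, run GMSR, and let $\delta=|\sum_bY_b(0)-\mathsf{OPT}|$.*

*(a) For every $\epsilon>0$ there is a constant $C_\epsilon$ such that $\mathbb E\|Y(i)-N^*\|\le\epsilon$ whenever $c\ge C_\epsilon$ and $i/c\ge C_\epsilon(1+\delta)$. In particular, $J_c(\mathrm{GMSR})/c\to\mathsf{OPT}$.*

*(b) If Assumption 2 also holds, then for large $c$, all $\epsilon\in(0,1)$, and all $i/c\ge C(1+\delta+\log(1/\epsilon))$,*
$$\Big|\mathbb E\sum_bY_b(i)-\mathsf{OPT}\Big|\le\epsilon+\frac Cc,\qquad \mathbb E\|Y(i)-N^*\|\le\epsilon+\frac C{\sqrt c}.$$

Under $\pi_e$, write
$$z=Y-N^*-e,\qquad \Delta=N(i+1)-N(i),\qquad \mathcal Lh=c\,\mathbb E_i[h(z+\Delta/c)-h(z)].$$
Our Lyapunov function is $\Phi(z)=\sum_b\Phi_b(z_b)$, where
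$$\Phi_b(t)=\mu_b(N_b^*)+m_bt-\mu_b(N_b^*+t)\ge0.$$
Its decrease is measured by
$$R(z)=\sum_b\big(m_b-\mu_b'(N_b^*+z_b)\big)\big(\mu_b(N_b^*+z_b)-\mu_b(N_b^*)\big).$$
Each term of $R$ vanishes at $z_b=0$ and strictly increases as $z_b$ moves away from zero.

**Lemma 2 (Drift).** *Under Assumption 1, GMSR satisfies $\nabla\Phi\cdot\mathbb E_i\Delta\le-R$. Under Assumptions 1 and 2, every $\pi_e$ satisfies*
$$\mathcal L\Phi\le-\kappa\min(\Phi,1)+C/c.\tag{2}$$

Inequality (2) displays the two phases of convergence. The function $\Phi$ falls linearly while it is large, and then exponentially until it has order $1/c$.

## 6 Optimality Gap Analyses

We now state the two main results.

**Theorem 2 (Cost of GMSR).** *Under Assumptions 1–3,*
$$J_c(\mathrm{GMSR})=c\,\mathsf{OPT}+\Gamma+O(c^{-1/4}).$$
*If the instance is nondegenerate, the remainder is $O(1/c)$.*

**Theorem 3 (Gap to centralized control).** *Under Assumptions 1–3:*

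*(a) If the instance is nondegenerate, then $0\le J_c(\mathrm{GMSR})-J_c^*\le C/c$ for large $c$.*

*(b) If the instance is degenerate, then $\liminf_{c\to\infty}\big(J_c(\mathrm{GMSR})-J_c^*\big)>0$.*

*(c) There is a nondegenerate instance, with one frontend and two backends, in which $J_c(\mathrm{GMSR})-J_c^*\ge1/c$ for large $c$.*

**Example.** Take the family from Section 3 on a complete graph, and suppose that all $N_b^*>0$. Let $\bar\lambda=\sum_f\lambda_f/|\mathcal B|$ be the utilization. There is one pool $T$, with $\sigma_T^2=2\bar\lambda|\mathcal B|$. Since $m_b^2/a_b=(1-\mu_b(N_b^*))/2$, we have $m_T^2H_T=(1-\bar\lambda)|\mathcal B|/2$. Hence both $J_c(\mathrm{GMSR})$ and $J_c^*$ equal
$$c\,\mathsf{OPT}+\frac{\bar\lambda}{1-\bar\lambda}+O(1/c).$$
The excess over the fluid benchmark is asymptotically the mean population of one M/M/1 queue, and no policy avoids it.

### 6.1 Concentration and State Space Collapse

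Let $\mathcal K$ be the cone of vectors $v\in\mathbb R^{\mathcal B}$ such that
$$a_bv_b\le a_{b'}v_{b'}\quad\text{whenever }x^*_{fb}>0\text{ and }(f,b')\text{ is tight}.$$
Let $\rho(z)$ be the distance from $z$ to $\mathcal K$ for the inner product $(v,v')_a=\sum_ba_bv_bv_b'$. Let $\omega$ be the conditional mean number of jobs routed between different pools in the current period.

For a process $X$ under $\pi_e$, let $\langle X\rangle$ be the limit of $k^{-1}\sum_{i<k}\mathbb EX(i)$ along a fixed sequence of horizons that attains the limsup in $J_c(\pi_e)$. We average only finitely many processes, and the proof of the next lemma shows that their averages are bounded. After passing to a subsequence, all these limits exist.

**Lemma 3.** *Under Assumptions 1 and 2, for large $c$ and every shift,*
$$\langle\Phi\rangle+\langle\|z\|^2\rangle\le\frac Cc,\qquad \langle\Phi^2\rangle+\langle\rho^2\rangle\le\frac C{c^2},\qquad \langle\omega\rangle\le\frac C{\sqrt c}.$$
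*Moreover, $\langle\mathcal Lh\rangle=0$ for every function $h$ of at most quadratic growth.*

### 6.2 The Cost of a Shifted Policy

For a pool $T$, put $u_T=H_T^{-1}\sum_{b\in T}z_b$. Near $\mathcal K$, the values $a_bz_b$ within a pool are all close to $u_T$, so one coordinate per pool describes the state.

**Proposition 1.** *Under Assumptions 1–3, choose numbers $|\theta_T|\le\min_ba_b$, one for each pool, and set $e_b=\theta_T/(a_b\sqrt c)$ for $b\in T$. Then, uniformly in $\theta$,*
$$J_c(\pi_e)=c\,\mathsf{OPT}+\Gamma+\sum_{\text{pools }T}\frac{H_T\theta_T}{2m_T}\big(\sqrt c\,\langle u_T\rangle+\theta_T\big)+O(c^{-1/4}).$$

When $\theta=0$, tight edges between pools contribute nothing to the constant. GMSR uses such an edge as soon as it looks favorable, although the transfer cannot be reversed. Waiting for a larger imbalance does better.

**Proposition 2.** *Under Assumptions 1–3, in a degenerate instance, $J_c^*\le c\,\mathsf{OPT}+\Gamma-\kappa$ for large $c$.*

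### 6.3 A Lower Bound for All Policies

For the lower bound, we treat each tier as one backend that can rearrange its jobs at no cost. When the tier is a pool, GMSR nearly achieves the best arrangement.

**Proposition 3.** *Under Assumptions 1–3, $J_c^*\ge c\,\mathsf{OPT}+\underline\Gamma-C/c$ for large $c$. If the instance is nondegenerate, then also $J_c(\mathrm{GMSR})\le c\,\mathsf{OPT}+\Gamma+C/c$.*

### 6.4 Putting Things Together

Proposition 1 with $\theta=0$ gives the first claim of Theorem 2. In a nondegenerate instance $\underline\Gamma=\Gamma$, so Proposition 3 gives the second claim and Theorem 3(a). Theorem 2 and Proposition 2 give Theorem 3(b). The example for Theorem 3(c) is in Appendix E.

## 7 Conclusions

Under Assumptions 1–3, central control saves a vanishing number of jobs over GMSR exactly when the instance is nondegenerate. Several questions remain. In degenerate instances we place the limit points of $J_c^*-c\,\mathsf{OPT}$ in $[\underline\Gamma,\Gamma)$ without identifying them, and we do not claim that the remainder $c^{-1/4}$ is sharp. Our bounds are also not uniform as the instance approaches degeneracy or full load. Finally, it would be useful to extend the analysis to network latencies.

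## References

Alanyali M, Hajek B (1997) Analysis of simple algorithms for dynamic load balancing. *Math. Oper. Res.* 22(4).

Allmeier S, Gast N (2022) Bias and refinement of multiscale mean field models. arXiv:2211.11382.

Balseiro SR, Mirrokni VS, Wydrowski B (2025) Load balancing with network latencies via distributed gradient descent. arXiv:2504.10693.

Balseiro SR, Wydrowski B, et al. (2026) DLB: Distributed load balancing at scale for generative AI inference. arXiv:2609.21079.

Bell SL, Williams RJ (2001) Dynamic scheduling of a system with two parallel servers in heavy traffic with resource pooling: Asymptotic optimality of a threshold policy. *Ann. Appl. Probab.* 11(3).

Braverman A, Gurvich I, Huang J (2018) On the Taylor expansion of value functions. arXiv:1804.05011.

Burkholder DL (1966) Martingale transforms. *Ann. Math. Statist.* 37(6).

Eryilmaz A, Srikant R (2012) Asymptotically tight steady-state queue length bounds implied by drift conditions. *Queueing Systems* 72.

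Gast N, Van Houdt B (2017) A refined mean field approximation. *Proc. ACM Meas. Anal. Comput. Syst.* 1(2).

Goldsztajn D, Borst SC, van Leeuwaarden JSH (2021) Utility maximizing load balancing policies. arXiv:2112.08958.

Hoffman AJ (1952) On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49(4).

Horváth IA, Scully Z, Van Houdt B (2019) Mean field analysis of join-below-threshold load balancing for resource sharing servers. *Proc. ACM Meas. Anal. Comput. Syst.* 3(3).

Hurtado-Lange D, Maguluri ST (2019) Heavy-traffic analysis of queueing systems with no complete resource pooling. arXiv:1904.10096.

Maguluri ST, Srikant R (2016) Heavy traffic queue length behavior in a switch under the MaxWeight algorithm. *Stochastic Systems* 6(1).

Pemantle R, Rosenthal JS (1999) Moment conditions for a sequence with negative drift to be uniformly bounded in $L^r$. *Stochastic Process. Appl.* 82(1).

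Varma SM, Maguluri ST (2021) Transportation polytope and its applications in parallel server systems. arXiv:2108.13167.

Weng W, Zhou X, Srikant R (2020) Optimal load balancing in bipartite graphs. arXiv:2008.08830.

Zhang W, Balseiro SR, Kleinberg R, Mirrokni V, Sivan B, Wydrowski B (2024) Distributed load balancing with workload-dependent service rates. arXiv:2411.17103.

## Appendix A: Proof of Lemma 1

(a) Draw an arc from pool $T$ to pool $T'\ne T$ if an edge joins a frontend of $T$ to a backend of $T'$. It suffices to rule out directed cycles.

Suppose that a cycle of distinct pools $T_j$ uses edges $(f_j,b_{j+1})$, where $f_j,b_j\in T_j$. In each $T_j$, choose a path from $b_j$ to $f_j$ in the support of $x^*$. This path has odd length. Starting from the flows $\lambda_fx^*_{fb}$, add a small amount on each edge $(f_j,b_{j+1})$. Alternately subtract and add the same amount along each path, beginning and ending with a subtraction. All node totals are preserved. The result is an optimal routing that uses an edge outside the support of $x^*$, a contradiction.

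(b) Every pool satisfies
$$\sum_{f\in T}\lambda_f=\sum_{b\in T}\mu_b\big((\mu_b')^{-1}(m_T)\big),$$
and the right side is continuous and strictly decreasing in $m_T$. A degenerate instance has distinct pools $T,T'$ with $m_T=m_{T'}$, where $T$ contains a frontend $f$. Given these two node sets, the arrival rates in $T'$ determine $m_T$, and hence the total arrival rate in $T$. So $\lambda$ lies on the graph of a measurable function that expresses $\lambda_f$ through the other coordinates. Such a graph is null, and there are finitely many choices of $T$ and $T'$. ∎

## Appendix B: Stability Analyses

Under $\pi_e$, write
$$x_{fb}=\mathbb E_iA_{fb}/\lambda_f,\qquad w_b=\sum_f\lambda_fx_{fb},\qquad w_b^*=\mu_b(N_b^*),\qquad \hat z=Y-N^*=z+e.$$
Then $x$ is a routing matrix, and
$$\mathbb E_i\Delta_b=w_b-\mu_b(Y_b)=(w_b-w_b^*)-m_b\hat z_b+\Phi_b(\hat z_b).\tag{3}$$
Assumption 1 gives $\mathbb E_i\|\Delta\|^4\le C$. By continuity of $\mu_b'$, we can fix $r\in(0,1]$ such that the policy uses only tight edges when $\|z\|\le r$.

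### B.1 Proof of Lemma 2

Among routing matrices, $x$ maximizes the total inflow weighted by $\mu_b'(N_b^*+z_b)$, and $x^*$ maximizes the total inflow weighted by $m_b$. Therefore
$$\nabla\Phi\cdot(w-w^*)=\sum_b\big(m_b-\mu_b'(N_b^*+z_b)\big)(w_b-w_b^*)\le0.$$
For $e=0$, this proves the first claim.

Now add Assumption 2. Both $z$ and $\hat z$ lie in the convex set $\{v:v_b\ge-N_b^*-1\text{ for all }b\}$, where the first two derivatives of the service rates are bounded. Near zero, $\Phi_b(t)\sim a_bt^2/2$, and the corresponding term of $R$ is asymptotic to $a_bm_bt^2$. Convexity of $\Phi_b$ and monotonicity of the terms of $R$ then give
$$\Phi\asymp\min(\|z\|^2,\|z\|),\qquad R\ge\kappa\min(\Phi,1),\qquad \|\nabla\Phi\|^2\le C\min(\Phi,1),\qquad \|\nabla^2\Phi\|\le C.\tag{4}$$
Replacing $\mu_b(N_b^*+z_b)$ by $\mu_b(Y_b)$ changes the drift by $O(c^{-1/2})$. Thus
$$\nabla\Phi\cdot\mathbb E_i\Delta\le-R+C\|\nabla\Phi\|c^{-1/2}\le-R/2+C/c.$$
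Taylor's theorem gives (2). ∎

We will often use these consequences of (4):
$$\|z\|^2\le C(\Phi+\Phi^2),\qquad \Phi(\hat z)\le C(\Phi+1/c),\qquad 1+\|z\|\le C\Phi\ \text{ if }\|z\|>r.\tag{5}$$
The last bound holds for any fixed positive radius, with a different constant.

### B.2 A Tail Bound

The following argument uses a last-exit decomposition, as in Pemantle and Rosenthal (1999).

**Lemma 4.** *Let $X_i\ge0$ be adapted, with $X_0$ deterministic, and let $K,\kappa_0,\eta>0$. Suppose that $\mathbb E_i|c(X_{i+1}-X_i)|^4\le K^4$, and that $c\,\mathbb E_i(X_{i+1}-X_i)\le-\kappa_0$ whenever $X_i>\eta$. If $c\ge(K+\kappa_0)/\eta$ and $i\ge2cX_0/\kappa_0$, then $\mathbb E(X_i-3\eta)_+\le C'/c^2$, where $C'$ depends only on $K,\kappa_0,\eta$.*

*Proof.* Let $\zeta_l=c(X_l-\mathbb E_{l-1}X_l)$ and $Z_n=\sum_{l=i-n+1}^i\zeta_l$. If $i-n$ is the last time up to $i$ at which $X\le\eta$, then $X_i\le2\eta+(Z_n-\kappa_0n)/c$. If there is no such time, then
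$$X_i\le X_0+(Z_i-\kappa_0i)/c\le(Z_i-\kappa_0i/2)/c.$$
In both cases,
$$(X_i-3\eta)_+\le\max_{0\le n\le i}\Big(\frac{Z_n}c-\eta-\frac{\kappa_0n}{2c}\Big)_+.$$

The inequalities of Doob and Burkholder (1966) bound the fourth moment of the maximum of a martingale with $L$ increments, each of bounded fourth moment, by a constant times $L^2$. Each $Z_n$ with $n\le\min(i,2^jc)$ is a difference of two values of the martingale started at time $i-\min(i,2^jc)$. Hence
$$\mathbb E\max_{n\le\min(i,2^jc)}|Z_n|^4=O(4^jc^2).$$
Split the range of $n$ into $[0,c]$ and the blocks $(2^{j-1}c,2^jc]$, $j\ge1$. On block $j$, the subtracted quantity is at least a constant times $2^j$. Since $(v-t)_+\le v^4/t^3$ for $t>0$, this block contributes $O(2^{-j}c^{-2})$. Summing over $j$ proves the lemma. ∎

### B.3 Proof of Theorem 1

Here $e=0$. The function $\Phi$ is Lipschitz, and $\|z(0)\|_1\le\delta+2\,\mathsf{OPT}$. Thus $X_i=\Phi(z(i))$ satisfies the moment condition of Lemma 4, and $X_0\le C(1+\delta)$.

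(a) Each $\mu_b'$ is continuous, monotone, and bounded. So $\nabla\Phi$ has a bounded modulus of continuity $\varpi$ with $\varpi(0+)=0$. By Lemma 2, and by splitting on the event $\|\Delta\|\le\sqrt c$,
$$\mathcal L\Phi\le-R+\mathbb E_i\big[\|\Delta\|\varpi(\|\Delta\|/c)\big]\le-R+C\varpi(c^{-1/2})+Cc^{-1/2}.$$
For any $\eta>0$, the function $R$ is bounded away from zero on $\{\Phi>\eta\}$. Lemma 4 therefore gives $\mathbb EX_i\le4\eta$ when $c\ge C_\eta$ and $i/c\ge C_\eta(1+\delta)$. Since $\Phi$ is convex and vanishes only at zero, $\|z\|\le\epsilon/2+K_\epsilon\Phi$ for some $K_\epsilon$. Take $\eta=\epsilon/(8K_\epsilon)$.

(b) By (2) and Lemma 4 with $\eta=1$, there is $i_0\le Cc(1+\delta)$ such that $\mathbb E(X_i-3)_+\le C/c^2$ for all $i\ge i_0$. Since $3\min(X,1)\ge X-(X-3)_+$, inequality (2) yields
$$\mathbb EX_{i+1}\le(1-\kappa/c)\,\mathbb EX_i+C/c^2\qquad(i\ge i_0).$$
As $\mathbb EX_{i_0}\le4$, it follows that
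$$\mathbb EX_i\le4\exp(-\kappa(i-i_0)/c)+C/c.\tag{6}$$
The norm bound follows from $\|z\|\le C(\sqrt\Phi+\Phi)$ and Jensen's inequality.

For a tier $T$, let $s_T=\sum_{b\in T}z_b$. The sum $\sum_{b\in T}(w_b-w_b^*)$ is bounded, and it vanishes when $\|z\|\le r$. By (3) and (5), $\mathcal Ls_T=-m_Ts_T+O(\Phi)$. Therefore
$$|\mathbb Es_T(i+1)|\le(1-m_T/c)\,|\mathbb Es_T(i)|+(C/c)\,\mathbb EX_i.$$
Reduce $\kappa$ in (6) so that $\kappa\le m_T/2$. Starting from $|\mathbb Es_T(i_0)|\le C$, induction gives
$$|\mathbb Es_T(i)|\le C\exp(-\kappa(i-i_0)/c)+C/c.$$
Summing over tiers completes the proof. ∎

## Appendix C: Long-Run Averages

### C.1 Proof of Lemma 3

**Moments of $\Phi$.** Let $\Psi=\Phi^2+\Phi^3$. By (4), $\|\nabla^2\Psi\|\le C(\Phi+\Phi^2)$. On the segment from $z$ to $z+\Delta/c$, the value of $\Phi$ is at most $\Phi(z)+C\|\Delta\|/c$. Taylor's theorem, the bound on $\nabla\Phi\cdot\mathbb E_i\Delta$ from Appendix B.1, and the fourth-moment bound give
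$$\mathcal L\Psi\le(2\Phi+3\Phi^2)\Big(-\kappa\min(\Phi,1)+\frac Cc\Big)+\frac Cc\Big(\Phi+\Phi^2+\frac1c\Big).$$
We have $(2\Phi+3\Phi^2)\min(\Phi,1)\ge2\Phi^2$. For large $c$, Young's inequality thus yields $\mathcal L\Psi\le-\kappa\Phi^2+C/c^2$. Summing over periods,
$$c\,\mathbb E\Psi(z(k))+\kappa\sum_{i<k}\mathbb E\Phi(z(i))^2\le c\,\Psi(z(0))+Ck/c^2.$$
This proves $\langle\Phi^2\rangle\le C/c^2$. Cauchy–Schwarz and (5) give the bounds on $\langle\Phi\rangle$ and $\langle\|z\|^2\rangle$.

For fixed $c$, the same display gives $\mathbb E\|z(k)\|^3=O(k)$, so $\mathbb E\|z(k)\|^2=o(k)$. Telescoping now shows that $\langle\mathcal Lh\rangle=0$ whenever $h$ has at most quadratic growth.

**Distance to the cone.** Let $v$ be the projection of $z$ on $\mathcal K$ in the weighted norm $\|\cdot\|_a$, and let $\nu=z-v$. Then $\|\nu\|_a=\rho\le C\|z\|$. Define
$$t_f=\min\{a_bz_b:(f,b)\text{ tight}\},\qquad V=\sum_{f,b}\lambda_fx_{fb}^*(a_bz_b-t_f).$$
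Each inequality defining $\mathcal K$ is violated at $z$ by at most $CV$. Hoffman's (1952) bound says that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Hence $V\ge\kappa\rho$.

Suppose that $\|z\|\le r$. Since $\mu_b'(N_b^*+z_b)=m_b-a_bz_b+O(z_b^2)$,
$$x_{fb}>0\quad\Longrightarrow\quad(f,b)\text{ is tight and }a_bz_b\le t_f+C\|z\|^2.\tag{7}$$
It follows that $(z,w-w^*)_a\le-V+C\|z\|^2$. Also $(v,w-w^*)_a\ge0$: the matrix $x$ uses only tight edges, and $x^*$ uses only minimizers of $a_bv_b$ among each frontend's tight edges. Finally, $\mathbb E_i\Delta=w-w^*+O(\|z\|+c^{-1/2})$. Together these give
$$(\nu,\mathbb E_i\Delta)_a\le-\kappa\rho+C\|z\|^2+C\rho\,c^{-1/2}.$$
For large $c$, we conclude that
$$(\nu,\mathbb E_i\Delta)_a\le-\kappa\rho+C\Phi.$$
This also holds when $\|z\|>r$, because then $\rho\le C\Phi$ and the drift is bounded.

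In the weighted inner product, $\rho^3$ has gradient $3\rho\nu$, and both $\rho$ and $\nu$ are 1-Lipschitz. Along a displacement of length $t$, this gradient changes by at most $(6\rho+3t)t$. Thus
$$\mathcal L\rho^3\le3\rho(-\kappa\rho+C\Phi)+C\rho/c+C/c^2\le-\kappa\rho^2+C\Phi^2+C/c^2.$$
Summing over periods and using $\rho^3\ge0$ gives $\langle\rho^2\rangle\le C/c^2$.

**Flow between pools.** Give each node the number of its pool from Lemma 1(a), written $n_f$ or $n_b$. Then
$$\mathcal L\sum_bn_bz_b=\sum_{f,b}\lambda_fx_{fb}(n_b-n_f)-\sum_bn_b\big(\mu_b(Y_b)-w_b^*\big)\ge\omega-C\|\hat z\|.$$
Averaging gives $\langle\omega\rangle\le C/\sqrt c$. ∎

### C.2 Proof of Proposition 1

In this proof, $T$ and $T'$ denote pools. Put $\hat u_T=u_T+\theta_T/\sqrt c=H_T^{-1}\sum_{b\in T}\hat z_b$.

**Consequences of collapse.** For $v\in\mathcal K$, the value $a_bv_b$ is constant on each pool, so it equals $u_T(v)$. By linearity,
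$$a_bz_b=u_T+O(\rho)\ \text{ for }b\in T,\qquad u_T\le u_{T'}+C\rho\ \text{ if a tight edge joins }f\in T\text{ to }b\in T'.\tag{8}$$
We also have
$$x_{fb}>0,\ f\in T,\ b\in T'\quad\Longrightarrow\quad\Big|\frac{u_{T'}}{m_{T'}^2}-\frac{u_T}{m_T^2}\Big|\le C(\rho+\Phi).\tag{9}$$
For $\|z\|>r$, this follows from (5). For $\|z\|\le r$, the edge is tight, so $m_T=m_{T'}$. Since $f$ has a tight edge into $T$, (7) and (8) give $u_{T'}\le u_T+C(\rho+\Phi)$. The reverse inequality is in (8).

**The cost is quadratic.** Apply Lemma 3 to $h=\sum_bz_b/m_b$ and use (3). The sum $\sum_b(w_b-w_b^*)/m_b$ vanishes when $\|z\|\le r$, so it is $O(\Phi^2)$. Hence, using only Assumptions 1 and 2, every shift satisfies
$$J_c(\pi_e)-c\,\mathsf{OPT}=c\Big\langle\sum_b\hat z_b\Big\rangle=c\sum_b\frac{\langle\Phi_b(\hat z_b)\rangle}{m_b}+O(1/c)=O(1).\tag{10}$$
Next, $|\Phi_b(t)-a_bt^2/2|\le C\min(|t|^3,t^2)\le C|t|\Phi_b(t)$. By Lemma 3, (5), and Cauchy–Schwarz,
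$$\big\langle(\|z\|+\|\hat z\|)\,\Phi(\hat z)\big\rangle=O(c^{-3/2}).\tag{11}$$
Since $a_b\hat z_b-\hat u_T=a_bz_b-u_T$, we also have
$$\sum_{b\in T}a_b\hat z_b^2=H_T\hat u_T^2+\sum_{b\in T}\frac{(a_b\hat z_b-\hat u_T)^2}{a_b}=H_T\hat u_T^2+O(\rho^2).$$
Therefore
$$J_c(\pi_e)-c\,\mathsf{OPT}=c\sum_T\frac{H_T}{2m_T}\langle\hat u_T^2\rangle+O(c^{-1/2}).\tag{12}$$

**Increments of the pools.** Let
$$\Delta_T=\sum_{b\in T}\Delta_b,\qquad \Xi_T=\sum_{f\in T}W_f-\sum_{b\in T}D_b,\qquad j_T=\sum_{b\in T}(w_b-w_b^*).$$
Here $j_T$ is the mean net flow into $T$ from other pools, so $|j_T|\le\omega$. By (3),
$$\mathbb E_i\Delta_T=j_T-m_TH_T\hat u_T+O(\Phi(\hat z)).\tag{13}$$
Let $X\le\sum_fW_f$ be the number of jobs routed between pools. Then $|\Delta_T-\Xi_T|\le X$ and $\mathbb E_iX=\omega$. By Cauchy–Schwarz,
$$\mathbb E_i|\Delta_T\Delta_{T'}-\Xi_T\Xi_{T'}|\le\sqrt\omega\,\Big(\mathbb E_i\big[X(|\Xi_T|+|\Xi_{T'}|+X)^2\big]\Big)^{1/2}\le C\sqrt\omega.$$
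The means $\mathbb E_i\Xi_T$ are $O(\min(\|\hat z\|,1))$, and the variances are bounded. Assumption 3 thus gives
$$\mathbb E_i[\Delta_T\Delta_{T'}]=\sigma_T^2\mathbf 1\{T=T'\}+O(\sqrt\omega+\|\hat z\|+1/c).\tag{14}$$
By Lemma 3, the error in (14) has average $O(c^{-1/4})$.

**The test function.** Take $h=\sum_TH_Tu_T^2/(4m_T^2)$. The increment of $u_T$ is $\Delta_T/(cH_T)$, so
$$c\,\mathcal Lh=\sum_T\Big(\frac{c\,u_T\,\mathbb E_i\Delta_T}{2m_T^2}+\frac{\mathbb E_i\Delta_T^2}{4m_T^2H_T}\Big).$$
Summing (9) over edges between pools, with weights $\lambda_fx_{fb}$, gives
$$\Big|\sum_T\frac{u_Tj_T}{m_T^2}\Big|\le C\omega(\rho+\Phi).$$
Since $\omega$ is bounded,
$$c\,\langle\omega(\rho+\Phi)\rangle\le Cc\,\langle\omega\rangle^{1/2}\langle\rho^2+\Phi^2\rangle^{1/2}=O(c^{-1/4}).\tag{15}$$
Now $\langle\mathcal Lh\rangle=0$, together with (11) and (13)–(15), yields
$$c\sum_T\frac{H_T}{2m_T}\langle u_T\hat u_T\rangle=\Gamma+O(c^{-1/4}).$$
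Substituting $\hat u_T^2=u_T\hat u_T+\theta_T\hat u_T/\sqrt c$ in (12) proves the proposition. ∎

### C.3 Proof of Proposition 2

Choose a tight edge from a frontend in a pool $T_1$ to a backend in a different pool $T_2$. Delete all other tight edges between pools. This does not change $N^*$, $x^*$, the pools, or $\Gamma$. Any policy for the reduced graph is a policy for the original graph, so we work in the reduced graph.

Use subscripts 1 and 2 for the two pools, and let $m$ be their common marginal rate. For small $\tau>0$, set $\theta_1=\tau/H_1$, $\theta_2=-\tau/H_2$, and all other $\theta_T=0$. The constants below do not depend on $\tau$. With $g=u_2-u_1$, Proposition 1 reads
$$J_c(\pi_e)=c\,\mathsf{OPT}+\Gamma-\frac\tau{2m}\Big(\sqrt c\,\langle g\rangle-\frac\tau{H_1}-\frac\tau{H_2}\Big)+O(c^{-1/4}).\tag{16}$$
It remains to bound $\sqrt c\,\langle g\rangle$ from below.

When $\|z\|\le r$, the chosen edge is the only edge between pools that can be used. So (5) and (9) give $\omega|g|\le C\omega(\rho+\Phi)$ in every state. Apply $\langle\mathcal Lg^2\rangle=0$, using (11) and (13)–(15), to obtain
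$$2mc\,\langle g^2\rangle+2m(\theta_2-\theta_1)\sqrt c\,\langle g\rangle=\frac{\sigma_1^2}{H_1^2}+\frac{\sigma_2^2}{H_2^2}+O(c^{-1/4}).$$
The second term on the left is $O(\tau)$ by Lemma 3. Also $\sigma_1^2>0$, because $T_1$ contains a frontend. Hence $c\,\langle g^2\rangle\ge\kappa$ for small $\tau$ and large $c$.

For any $K>0$,
$$g^2\le\frac{K|g|}{\sqrt c}+C\Big(\frac c{K^2}+1\Big)\Phi^2.$$
Indeed, the first term suffices if $|g|\le K/\sqrt c$. Otherwise, use $g^2\le cg^4/K^2$ when $\|z\|\le1$, and $g^2\le C\Phi^2$ when $\|z\|>1$. Averaging gives
$$\kappa\le K\sqrt c\,\langle|g|\rangle+C/K^2+C/c.$$
For a large fixed $K$, this bounds $\sqrt c\,\langle|g|\rangle$ below by a positive constant.

Finally, (8) gives $g\ge|g|-C\rho$, and $\langle\rho\rangle\le C/c$. Thus $\sqrt c\,\langle g\rangle\ge\kappa$ for large $c$. Fixing a sufficiently small $\tau$ in (16) completes the proof. ∎

## Appendix D: Proof of Proposition 3

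We first consider an arbitrary policy. Fix a tier $T$ and drop its subscript. Define
$$S=\sum_{f\in T}G_f+\sum_{b\in T}(N_b-cN_b^*),\qquad s=S/c,\qquad \Xi=\sum_{f\in T}W_f-\sum_{b\in T}D_b.$$

**The pooled service curve.** Let
$$M(s)=\max\Big\{\sum_{b\in T}\big(\mu_b(y_b)-\mu_b(N_b^*)\big):\ y_b\in\mathbb R,\ \sum_{b\in T}(y_b-N_b^*)=s\Big\}.$$
Each extended $\mu_b'$ is a decreasing $C^3$ diffeomorphism from $\mathbb R$ onto $(0,\infty)$. So there is a unique maximizer $\bar y(s)$. It is $C^3$ in $s$ and satisfies $\mu_b'(\bar y_b(s))=M'(s)$ for all $b\in T$. It follows that $M$ is $C^4$, increasing, and concave, and that
$$M(0)=0,\qquad M'(0)=m,\qquad M''(0)=-\frac1H,\qquad \bar y_b(s)=N_b^*+\frac s{a_bH}+O(s^2)\ \text{ for bounded }s.$$
Every state has $s\ge-\mathsf{OPT}$, and $M$ is bounded on this range.

Define the lost service rate $\ell=M(s)-\sum_{b\in T}(\mu_b(Y_b)-\mu_b(N_b^*))$. It is bounded, and $\mathbb E_i\Xi=\ell-M(s)$. Moreover,
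$$\ell=\sum_{b\in T}\Big[\mu_b(\bar y_b)+\mu_b'(\bar y_b)(Y_b-\bar y_b)-\mu_b(Y_b)\Big]+\frac{M'(s)}c\sum_{f\in T}G_f\ge0.\tag{17}$$
When $|s|\le1$, all $Y_b$ and $\bar y_b$ with $b\in T$ lie in a fixed compact interval, on which $\mu_b''\le-\kappa$. In that case (17) gives
$$|Y_b-\bar y_b(s)|\le C\sqrt\ell.\tag{18}$$

**An approximate value function.** The function
$$q_0(s)=\frac s{M(s)}=\Big(\int_0^1M'(ts)\,dt\Big)^{-1}$$
is positive, increasing, and $C^3$, with $q_0(0)=1/m$ and $q_0'(0)=1/(2m^2H)$. Choose a smooth nondecreasing function $\chi$ with $|\chi(s)|\le|s|$ that equals $s$ on $[-\eta,\eta]$ and is constant on each side of $[-2\eta,2\eta]$. Set $q=q_0\circ\chi$.

Take $\eta>0$ so small that $\sup q_T<\inf q_{T'}$ for all tiers with $m_T>m_{T'}$. Since $s-qM=(q_0-q)M$, every state satisfies
$$0\le s-q(s)M(s)\le C|s|\,\mathbf 1\{|s|>\eta\}.\tag{19}$$

For a bounded function $q_1$ with two bounded continuous derivatives, put
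$$h_T(S)=\int_0^S\big(c\,q(t/c)+q_1(t/c)\big)\,dt.$$
Then $h_T''=q'+O(1/c)$ and $h_T'''=O(1/c)$. By Taylor's theorem, the quantity $B_T:=S+\mathbb E_i[h_T(S+\Xi)-h_T(S)]$ satisfies
$$B_T=c(s-qM)+(cq+q_1)\ell-q_1M+\tfrac12q'\,\mathbb E_i\Xi^2+O(1/c),\tag{20}$$
with all functions evaluated at $s$. So far we have used only Assumptions 1 and 2.

We claim that, for some constant $\alpha$,
$$\tfrac12q'(s)\,\mathbb E_i\Xi^2=\gamma_T+\alpha M(s)+O\big(\min(s^2,1)+\sqrt\ell+1/c\big).\tag{21}$$
For $|s|>1$, this holds because all the terms are bounded. For $|s|\le1$, (18) gives $Y_b-N_b^*=s/(a_bH)+O(s^2+\sqrt\ell)$. Assumption 3 and the identity $\mathbb E_i\Xi=\ell-M(s)$ then give
$$\mathbb E_i\Xi^2=\sigma_T^2+s\sum_{b\in T}\frac{\beta_b}{a_bH}+O(s^2+\sqrt\ell+1/c).$$
Multiply by $\tfrac12q'(s)=\tfrac12q'(0)+\tfrac12q''(0)s+O(s^2)$. Since $\tfrac12q'(0)\sigma_T^2=\gamma_T$ and $s=M(s)/m+O(s^2)$, the claim follows.

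Now choose $q_1=\alpha-K\chi$. We have $\kappa\min(s^2,1)\le\chi M\le Cs^2$. For a large fixed $K$, the term $K\chi M$ therefore dominates the first error term in (21). For large $c$, we also have $cq+q_1\ge\kappa c$. From (19)–(21),
$$B_T\ge\gamma_T+\kappa c\ell-C\sqrt\ell-C/c\ge\gamma_T-C/c.\tag{22}$$
In the other direction, using $\sqrt\ell\le c\ell+1/c$,
$$B_T\le\gamma_T+C\big(c|s|\mathbf 1\{|s|>\eta\}+c\ell+s^2+1/c\big).\tag{23}$$

**The lower bound.** Let $Q(i)$ be the total number of jobs, so that $Q-c\,\mathsf{OPT}=\sum_TS_T$. Let $h(i)=\sum_Th_T(S_T(i))$.

The vector $(S_T(i+1))_T$ is obtained from $(S_T(i)+\Xi_T)_T$ by transferring the jobs routed between tiers. Each such job uses an edge that is not tight, so it moves from a tier $T$ to a tier $T'$ with $m_T>m_{T'}$. For large $c$, our choice of $\eta$ gives $\sup h_T'\le\inf h_{T'}'$. Each transferred job thus changes $h$ by an amount in $[0,Cc]$. If $X'$ denotes the number of such jobs, then
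$$\sum_TB_T\le Q(i)-c\,\mathsf{OPT}+\mathbb E_i[h(i+1)-h(i)]\le\sum_TB_T+Cc\,\mathbb E_iX'.\tag{24}$$
By (22),
$$\frac1k\sum_{i<k}\mathbb EQ(i)\ge c\,\mathsf{OPT}+\underline\Gamma-\frac Cc-\frac{\mathbb Eh(k)-h(0)}k.$$
If $J_c(\pi)<\infty$, then $\mathbb EQ(k)$ is bounded along some subsequence. Since $|h(k)|\le Cc(c+Q(k))$, the last term vanishes along that subsequence. This proves the lower bound for every policy.

**The upper bound.** Suppose that each tier is a pool, and run GMSR, so that $G=0$ and $e=0$. When $\|z\|\le1$, (8) and the expansion of $\bar y$ give $Y_b-\bar y_b(s)=O(\rho+s^2)$. By (17),
$$\ell\le C(\rho^2+\Phi^2).$$
This also holds when $\|z\|>1$, because $\ell$ is bounded. By (5), both $|s|\mathbf 1\{|s|>\eta\}$ and $\mathbb E_iX'$ are $O(\Phi^2)$. Average the right inequality of (24), and apply (23) and Lemma 3:
$$J_c(\mathrm{GMSR})-c\,\mathsf{OPT}\le\Gamma+C\big\langle c\Phi^2+c\rho^2+\|z\|^2\big\rangle+\frac Cc\le\Gamma+\frac Cc.\qquad∎$$

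## Appendix E: Proof of Theorem 3(c)

Take one frontend with Poisson arrivals of mean 2, connected to two backends with $\mu(y)=2y/(1+y)$. Then $N^*=(1,1)$, and there is a single pool.

Fix $\beta\ge1$. Let the two departure counts be conditionally independent of each other and of the arrivals, with the following laws. When $|Y_b-1|\le1/(8\beta)$, let $D_b\in\{0,1,2\}$ have mean $\mu(Y_b)$ and variance $v_b$, where
$$v_1=\tfrac12+\beta(Y_1-1),\qquad v_2=\tfrac12-\beta(Y_2-1).$$
Such a law exists. With $t=\mu(Y_b)-1$, we have $|t|\le1/15$ and $v_b\in[3/8,5/8]$, so we may set $\mathbb P(D_b=1\pm1)=(v_b+t^2\pm t)/2$. For all other $Y_b$, obtain $D_b$ by unbiased rounding of $\mu(Y_b)$ to a neighboring integer.

For $c\ge3$ we have $D_b\le N_b$, and Assumptions 1–3 hold. The constants in Assumptions 1 and 2, and hence those in Lemma 3, do not depend on $\beta$.

For fixed $d\ge0$ and $c\ge d^2$, consider the shift $e=(-d/c,d/c)$. Below, $C$ and $O(\cdot)$ do not depend on $\beta$ or $d$ unless indicated. There is one tier, with $s=\hat z_1+\hat z_2$. Averaging (20) with $q_1=0$ gives
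$$J_c(\pi_e)-c\,\mathsf{OPT}=c\langle s-qM\rangle+c\langle q\ell\rangle+\tfrac12\langle q'\,\mathbb E_i\Xi^2\rangle+O(1/c).$$
The first term is $O(1/c)$, by (19), (5), and Lemma 3.

For the second term, (8) gives
$$\hat z_1-\hat z_2=-2d/c+O(\rho).$$
By symmetry, both coordinates of $\bar y(s)$ equal $(Y_1+Y_2)/2$. So (17) gives $\ell\le C(\hat z_1-\hat z_2)^2$, and the second term is $O((1+d^2)/c)$.

For the third term,
$$\mathbb E_i\Xi^2=3+\beta(\hat z_1-\hat z_2)+O(\|\hat z\|^2)+O_\beta(\Phi(\hat z)^2).$$
The last error accounts for states with some $|Y_b-1|>1/(8\beta)$, and its average is $O_\beta(c^{-2})$. By (10), $\langle s\rangle=O(1/c)$. Since $q'''$ is bounded and $\langle s^2\rangle=O(1/c)$, we get $\langle q'(s)\rangle=q'(0)+O(1/c)$.

Using $\Gamma=\tfrac32q'(0)$ and $\langle\rho\rangle\le C/c$, we conclude that, for fixed $\beta$ and $d$,
$$\Big|c\big(J_c(\pi_e)-c\,\mathsf{OPT}-\Gamma\big)+q'(0)\beta d\Big|\le C_0(1+d^2+\beta)+o(1),$$
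where $C_0$ does not depend on $\beta$ or $d$. The case $d=0$ is GMSR. Comparing the two policies,
$$c\big(J_c(\mathrm{GMSR})-J_c^*\big)\ge\big(q'(0)d-2C_0\big)\beta-C_0(2+d^2)-o(1).$$
Since $q'(0)>0$, we can choose $d$ with $q'(0)d\ge2C_0+1$, and then $\beta\ge C_0(2+d^2)+2$. The right side is then at least 1 for large $c$. ∎
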